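# Neural Tangent Kernel at Initialization: Width $m$ Resolves Eigenvalues Down to $m^{-3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how wide a smooth feedforward network must be for its neural tangent kernel (NTK) at initialization to inherit the minimum eigenvalue $\lambda$ of the infinite-width kernel. Existing analyses need a width proportional to $1/\lambda$ or $1/\lambda^2$. For tanh and similar activations we show that the right power is $\lambda^{-1/3}$. For every fixed depth and initialization variance, and any $n$ inputs of equal norm in any dimension, width $\mathrm{poly}(n)+\lambda^{-1/3-\varepsilon}$ makes the NTK a multiplicative approximation of its limit. The exponent is optimal at every depth and variance. Our examples also show that no width polynomial in $n$ alone suffices for all datasets. The main tool is a dimension-free strong hypercontractive inequality for sums of exponentials, which we combine with the generalized Hermite expansion of the activation.

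## 1 INTRODUCTION

Many convergence proofs for wide networks start from a lower bound on the minimum eigenvalue of the NTK (Jacot et al., 2018) at initialization. For deep networks with smooth activations and $n$ inputs of equal norm, Banerjee et al. (2023) obtain the bound $c\lambda_1$ at width $\widetilde\Omega(n)$, where $\lambda_1$ is the minimum eigenvalue of the infinite-width kernel of the first layer. They treat $\lambda_1$ as a constant. The width in their proof, given by their equation (10), is $\widetilde\Omega(n/\lambda_1)$.

For smooth activations the factor $1/\lambda_1$ can dominate. With tanh in a fixed input dimension, it exceeds every power of $n$ on every large dataset. This leads to our question: *is the dependence of the width on the eigenvalue real, and if so, what is it?*

The natural guess is that $1/\lambda$ is correct, as it is for ReLU (Remark 5.1). We prove three results showing that the dependence is real but much weaker.

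1. For each $r>1$, the bound $c\lambda_1$ holds at width
$$\widetilde\Omega\Big(\big(n^{\frac{r+1}{r-1}}/\lambda_1\big)^{\frac{r^2}{r^2+r+1}}\Big).$$
This tends to $n/\lambda_1$ as $r\to\infty$ and equals $(n^3/\lambda_1)^{4/7}$ at $r=2$. The exponent of $1/\lambda_1$ tends to $1/3$ as $r\to1$.
2. Once the width $m$ exceeds a polynomial in $n$, the full deep NTK matches its limit in relative error down to eigenvalues $m^{-3+\varepsilon}$. This is far below the scale $m^{-1/2}$ of its entrywise fluctuations.
3. For equally spaced inputs on a circle, width $\lambda^{-\kappa}$ with any $\kappa<1/3$ loses a power of $\lambda$ in the minimum eigenvalue.

Sections 2 and 3 cover earlier work and the setting. Sections 4, 5 and 6 prove the three results, and Section 7 concludes. Three technical lemmas are proved in Section A.

## 2 RELATED WORK

Entrywise concentration gives widths of order $n^2/\lambda^2$ for deep smooth networks (Du et al., 2019). The same order appears in the concentration step of the recent machine-checked analysis of Zhu (2026). Matrix Chernoff bounds give one-sided estimates at widths proportional to $1/\lambda$ (Oymak and Soltanolkotabi, 2020; Nguyen and Mondelli, 2020; Banerjee et al., 2023; Karhadkar et al., 2024). Bombari et al. (2022) reach sublinear width for high-dimensional random data, where the kernel is well conditioned. We know of no earlier bound for deep networks on arbitrary spherical data that is sublinear in $1/\lambda$. Panigrahi et al. (2020) showed that smooth activations produce very small eigenvalues on low-dimensional data.

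Spectral approximation through ridge leverage scores is standard for random features. Avron et al. (2017) show that plain Fourier features can require order $n/\lambda$ samples, and improve on this by changing the sampling law. Erdélyi et al. (2020) bound leverage scores using inequalities for sums of exponentials in one variable, again to design a sampling law. We borrow the idea of passing to such sums, but keep the Gaussian weights and allow any dimension. Our Lemma 4.1 has the form of the strong hypercontractive inequality, known for holomorphic functions (Janson, 1983) and log-subharmonic functions (Graczyk et al., 2010). Sums of exponentials on $\mathbb R^d$ need not belong to either class.

Our treatment of the backward pass uses Gaussian conditioning, as in Yang (2020). The slope recursion in Section 6 is that of Poole et al. (2016). That section also uses the classical error bound for the trapezoidal rule (Trefethen and Weideman, 2014).

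## 3 PROBLEM SETUP: DEEP NETWORKS WITH SIGMOIDAL ACTIVATIONS

We use the network of Banerjee et al. (2023), with $m_0=d$ and $m_1=\dots=m_L=m$:
$$\alpha^{(0)}(\mathbf x)=\mathbf x,\qquad z^{(l)}=\frac{W^{(l)}\alpha^{(l-1)}}{\sqrt{m_{l-1}}},\qquad \alpha^{(l)}=\phi(z^{(l)}),\qquad f(\theta;\mathbf x)=\frac{\mathbf v^\top\alpha^{(L)}}{\sqrt m}.$$
The weights are independent, with $W^{(l)}_{jk}\sim\mathcal N(0,\nu^2)$ and $v_j\sim\mathcal N(0,1)$. The depth $L\ge1$ and the variance $\nu^2>0$ are arbitrary and fixed. The NTK is $K_{ij}=\langle\nabla_\theta f(\theta;\mathbf x_i),\nabla_\theta f(\theta;\mathbf x_j)\rangle$.

**Assumption 1 (Activation function).** *The activation $\phi$ is bounded, and for some $b,C>0$,*
$$\phi'(t)=\int_0^\infty\cos(\xi t)\rho(\xi)\,d\xi,\qquad C^{-1}(1+\xi)^{-C}\le e^{b\xi}\rho(\xi)\le C(1+\xi)^C .$$

**Remark 3.1.** Examples are tanh, with $\rho(\xi)=\xi/\sinh(\pi\xi/2)$, the logistic sigmoid, with $\rho(\xi)=\xi/\sinh(\pi\xi)$, and arctan, with $\rho(\xi)=e^{-\xi}$. The assumption implies $\phi'(0)>0$. It also implies that $\phi,\phi',\phi''$ are analytic and bounded on $|\mathrm{Im}\,t|\le b'$ for each $b'<b$. □

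**Assumption 2 (Input scaling).** *The rows $\mathbf x_i$ of $X\in\mathbb R^{n\times d}$ satisfy $|\mathbf x_i|^2=d$.*

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\odot$ for the entrywise product. Constants $c,C>0$ may change from line to line. They depend on $\phi,\nu,L$ and on exponents declared fixed, but never on $n,m,d,\lambda$ or $X$.

Let $Z_l,A_l,\Delta_l\in\mathbb R^{n\times m}$ have $i$th rows $z^{(l)}(\mathbf x_i)$, $\alpha^{(l)}(\mathbf x_i)$ and $\sqrt m\,\partial f(\mathbf x_i)/\partial z^{(l)}$. Put $\hat G_0=G_0=XX^\top/d$, $\hat G_l=A_lA_l^\top/m$ and $\hat B_l=\Delta_l\Delta_l^\top/m$. For $z\sim\mathcal N(0,\nu^2G_{l-1})$, define
$$G_l=\mathbb E\,\phi(z)\phi(z)^\top,\qquad D_l=\mathbb E\,\phi'(z)\phi'(z)^\top,\qquad B_l=D_l\odot\Pi_l,$$
where $\Pi_L=\mathbf 1\mathbf 1^\top$ and $\Pi_l=\nu^2B_{l+1}$ for $l<L$. These matrices have constant positive diagonals that do not depend on the data. Let $\sigma_l^2=\nu^2(G_{l-1})_{11}$. The NTK and its limit are
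$$K=\hat G_L+\sum_{l=1}^L\hat G_{l-1}\odot\hat B_l,\qquad K_\infty=G_L+\sum_{l=1}^LG_{l-1}\odot B_l. \tag{1}$$
Finally, let $\lambda_1=\lambda_{\min}(G_1)$ and $\lambda_\infty=\lambda_{\min}(K_\infty)$.

## 4 THE MINIMUM EIGENVALUE AT INITIALIZATION

For $r>1$, define
$$\kappa_r=\frac{r^2}{r^2+r+1},\qquad R_r(n,\lambda)=\Big(\frac{n^{(r+1)/(r-1)}}{\lambda}\Big)^{\kappa_r}.$$

**Theorem 4.1 (Width sublinear in $1/\lambda_1$ suffices).** *Under Assumptions 1 and 2, fix $r>1$. Let $0<\lambda_1\le1$ and $0<\delta<1$. If*
$$m\ge C\,R_r(n,\lambda_1)\log^C(en/\lambda_1)\log(en/\delta),$$
*then $\lambda_{\min}(K)\ge c\lambda_1$ with probability at least $1-\delta$.*

**Remark 4.1 (Size of the gain).** We have $R_r(n,\lambda_1)<n/\lambda_1$ exactly when $\lambda_1<n^{-(r^2+1)/(r^2-1)}$. So some $r$ gives a polynomial gain whenever $\lambda_1\le n^{-1-\varepsilon}$. When $\lambda_1=n^{-\omega(1)}$, width $\lambda_1^{-1/3-o(1)}$ suffices.

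The latter case covers all datasets in a fixed dimension. Indeed, if $(k+1)^d<n$, some unit vector annihilates the values on the data of all polynomials of degree at most $k$. The Hermite coefficients of $\phi$ decay like $e^{-c\sqrt k}$, so $\lambda_1\le Cne^{-c\sqrt k}$. □

The theorem follows from a bound on the leverage of a single neuron.

**Theorem 4.2 (Tail of the leverage score).** *Under Assumption 1, fix $\sigma>0$ and $r>1$, and put $q=r^2$. Let $z\sim\mathcal N(0,\Sigma)$ in $\mathbb R^n$, where $\Sigma_{ii}=\sigma^2$ for all $i$. For $\psi\in\{\phi,\phi'\}$ and $0<\lambda\le1$, set*
$$M=\mathbb E\,\psi(z)\psi(z)^\top,\qquad y=(M+\lambda I)^{-1/2}\psi(z).$$
*Then, with $R=C\,R_r(n,\lambda)\log^C(en/\lambda)$,*
$$\mathbb E\big[|y|^{2q}\,\mathbf 1\{|y|^2>R\}\big]\le R^{q-1}.$$

*Proof of Theorem 4.1.* Apply Theorem 4.2 with $\Sigma=\nu^2G_0$, $\psi=\phi$ and $\lambda=\lambda_1$. The first-layer neurons give independent copies $y_1,\dots,y_m$ of $y$, and $\mathbb Eyy^\top\succeq I/2$. Let $R'=4^{1/(q-1)}R$. Then $\mathbb E[|y|^2\mathbf 1\{|y|^2>R'\}]\le1/4$, and hence
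$$\mathbb E\big[yy^\top\mathbf 1\{|y|^2\le R'\}\big]\succeq I/4 .$$
The matrix Chernoff bound (Tropp, 2012), applied to the truncated summands, gives $\frac1m\sum_jy_jy_j^\top\succeq I/8$ except with probability $ne^{-m/(32R')}$. On this event $\hat G_1\succeq\lambda_1I/4$, which settles the case $L=1$.

For $L\ge2$, equation (1) and the Schur product theorem give $\lambda_{\min}(K)\ge\frac14\lambda_1\min_i(\hat B_2)_{ii}$. Fix $i$, and let $p_l=\partial f(\mathbf x_i)/\partial z^{(l)}$ and $\Lambda_l=\mathrm{diag}\,\phi'(z^{(l)}(\mathbf x_i))$. Given the earlier layers, the coordinates of $z^{(l)}(\mathbf x_i)$ are i.i.d. centered Gaussians of bounded variance. So at least $cm$ diagonal entries of $\Lambda_l$ exceed $c$, except with probability $Ce^{-cm}$.

Condition on all pre-activations of $\mathbf x_i$ and on $p_{l+1}$. Then $p_l$ is a fixed vector plus $\nu|p_{l+1}|\Lambda_lPg/\sqrt m$, where $g$ is standard Gaussian and $P$ projects orthogonally to $\alpha^{(l)}(\mathbf x_i)$. The matrix $\Lambda_lP$ has at least $cm-1$ singular values above $c$. Shifting a centered Gaussian cannot increase the mass of a centered ball (Anderson, 1955). Hence $|p_l|\ge c|p_{l+1}|$ except with probability $Ce^{-cm}$.

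Likewise $|p_L|=|\Lambda_L\mathbf v|/\sqrt m\ge c$. Thus $(\hat B_2)_{ii}=|p_2|^2\ge c$, and a union bound over $i$ finishes the proof. □

**Remark 4.2 (Where $1/3$ comes from).** Ignore powers of $n$. The part of $\psi$ above frequency $T$ has size about $e^{-bT}$, so its leverage is at most $e^{-2bT}/\lambda$. The proof below shows that the part below frequency $T$ has effective leverage about $e^{bT}$. The two bounds meet at $\lambda^{-1/3}$. □

*Proof of Theorem 4.2.* The proof has three parts: a moment inequality at one frequency, a comparison of one frequency with the whole activation, and the frequency split.

**1. Moments at one frequency.**

**Lemma 4.1 (Strong hypercontractivity for sums of exponentials).** *Let $S(w)=\sum_{j=1}^Nc_je^{i\langle\omega_j,w\rangle}$ with $c_j\in\mathbb C$ and $\omega_j\in\mathbb R^d$, and let $g\sim\mathcal N(0,I_d)$. For every $r\ge1$,*
$$\|S(g)\|_{2r^2}\le\sqrt N\,\|S(rg)\|_2 .$$

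*Proof.* Let $\gamma=\mathcal N(0,\frac{r^2}2I_d)$ and $p=2r^2$. The kernel $S(u+u')$ on $L^2(\gamma)$ has rank at most $N$ and Hilbert–Schmidt norm $\|S(rg)\|_2$. Its singular value decomposition
$$S(u+u')=\sum_j\varsigma_j\,e_j(u)\,e_j'(u')$$
holds pointwise, because the singular functions are combinations of the exponentials. Put $\Phi=\sum_j\varsigma_j|e_j|^2$ and $\Phi'=\sum_j\varsigma_j|e_j'|^2$. By Cauchy–Schwarz,
$$|S(u+u')|^2\le\Phi(u)\Phi'(u'),\qquad \int\Phi\,d\gamma=\int\Phi'\,d\gamma=\sum_j\varsigma_j\le\sqrt N\,\|S(rg)\|_2 .$$

Now take $u=g/2+h$ and $u'=g/2-h$, where $h\sim\mathcal N(0,(\frac{r^2}2-\frac14)I_d)$ is independent of $g$. Both vectors have law $\gamma$, and both have coordinatewise correlation $p^{-1/2}$ with $g$. For this correlation and any $k>1$, the theorem of Nelson (1973) states that
$$\|\mathbb E[F(u)\mid g]\|_{1+p(k-1)}\le\|F(u)\|_k .$$
Since $u+u'=g$, we also have
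$$|S(g)|^{1/k}\le\tfrac12\,\mathbb E\big[\Phi(u)^{1/k}+\Phi'(u')^{1/k}\,\big|\,g\big].$$
Together these give $\|S(g)\|_{(1+p(k-1))/k}\le\sum_j\varsigma_j$. Let $k\to\infty$. □

**2. Different frequencies cannot cancel.** Fix $a\in\mathbb R^n$ and put $F=a^\top\psi(z)$. By Assumption 1,
$$F=F_0+\int_0^\infty S_\xi\,\rho(\xi)\,d\xi .$$
For $\psi=\phi$, we have $F_0=\phi(0)\sum_ia_i=\mathbb EF$ and $S_\xi=a^\top\sin(\xi z)/\xi$, and we set $\iota=1$. For $\psi=\phi'$, we have $F_0=0$ and $S_\xi=a^\top\cos(\xi z)$, and we set $\iota=0$.

**Lemma 4.2.** *For every $\xi>0$, $\ \|S_\xi\|_2\le C(1+\xi)^Ce^{b\xi}\|F\|_2$.*

*Proof.* Let $h_k$ be the orthonormal Hermite polynomials for $\mathcal N(0,1)$. The variables $Y_k=\sum_ia_ih_k(z_i/\sigma)$ are orthogonal. All the $z_i$ have variance $\sigma^2$, so the Hermite generating function gives
$$S_\xi=\sum_{k\equiv\iota\ (\mathrm{mod}\ 2)}(-1)^{\lfloor k/2\rfloor}c_k(\xi)\,Y_k,\qquad c_k(\xi)=\frac{\sigma^k\xi^{k-\iota}e^{-\sigma^2\xi^2/2}}{\sqrt{k!}} .$$
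The signs do not depend on $\xi$. So $F-F_0$ has the same expansion with $c_k(\xi)$ replaced by $\mu_k=\int c_k\rho$. Up to sign and normalization, the $\mu_k$ are the generalized Hermite coefficients of Banerjee et al. (2023).

On the interval $[\xi,\xi+1/(1+\xi)]$, the function $c_k$ is at least $e^{-3\sigma^2/2}c_k(\xi)$. Integrating over this interval gives
$$\mu_k\ge c(1+\xi)^{-C}e^{-b\xi}c_k(\xi), \tag{2}$$
uniformly in $k$ and $\xi$. Compare the two orthogonal series term by term. □

As a function of $g$, where $z=\Sigma^{1/2}g$, the variable $S_\xi$ is a sum of $2n$ exponentials. Replacing $g$ by $rg$ turns it into $r^\iota S_{r\xi}$. The two lemmas therefore give
$$\|S_\xi\|_{2q}\le C\sqrt n\,(1+\xi)^Ce^{rb\xi}\|F\|_2 . \tag{3}$$

**3. Splitting the frequencies.** Write $R_r=R_r(n,\lambda)$, and let $\ell$ denote any factor of the form $C\log^C(en/\lambda)$. We always have $|y|^2\le Cn/\lambda$, so we may assume $R_r<n/\lambda$. Set
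$$T=1+\frac1{2b}\log\frac n{\lambda R_r}.$$
Write $y=y_{\rm lo}+y_{\rm hi}$, where $y_{\rm hi}$ collects the frequencies $\xi>T$. Surely,
$$|y_{\rm hi}|^2\le\frac n\lambda\Big(\int_T^\infty\rho\Big)^2\le\ell R_r .$$
Each coordinate of $y$ has the form $F=a^\top\psi(z)$ with $\|F\|_2\le1$. By (3) and Minkowski's inequality, each coordinate of $y_{\rm lo}$ has $L^{2q}$ norm at most $\ell\sqrt n\,e^{(r-1)bT}$. Hence
$$\mathbb E|y_{\rm lo}|^{2q}\le\ell\Big[n^2\Big(\frac n{\lambda R_r}\Big)^{r-1}\Big]^q=\ell R_r^{q-1}.$$
The equality uses $R_r^{r^3-1}=n^{q(r+1)}\lambda^{-q(r-1)}$.

Take the constant in $R$ so large that $|y_{\rm hi}|^2\le R/4$ and $4^q\,\mathbb E|y_{\rm lo}|^{2q}\le R^{q-1}$. On the event $|y|^2>R$ we then have $|y|\le2|y_{\rm lo}|$, which proves the theorem. □

## 5 THE WHOLE SPECTRUM AT ANY DEPTH

**Theorem 5.1 (Resolution $m^{-3}$).** *Under Assumptions 1 and 2, fix $0<\beta<3$. With probability at least $1-Cn^Cm^{-c}$,*
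$$-m^{-c}(K_\infty+m^{-\beta}I)\preceq K-K_\infty\preceq m^{-c}(K_\infty+m^{-\beta}I).$$
*In particular, for fixed $\varepsilon>0$ and any $\eta,\delta\in(0,1)$, width*
$$m\ge C\big(n/(\eta\delta)\big)^C+\lambda_\infty^{-1/3-\varepsilon}$$
*gives $(1-\eta)K_\infty\preceq K\preceq(1+\eta)K_\infty$ with probability at least $1-\delta$.*

**Remark 5.1 (Smoothness matters).** Take one hidden ReLU layer and two inputs at a small angle $t$. Then $\lambda_\infty\asymp t$. If $m\ll1/t$, typically no neuron separates the two inputs, and $\lambda_{\min}(K)=O(t^2)$. So ReLU needs width of order $1/\lambda_\infty$. □

We use the following bookkeeping. A random variable $Y\ge0$ is *negligible* if $\mathbb P(Y>m^{-c})\le Cn^Cm^{-c}$ for some $c,C$. It is *tame* if $m^{-\varepsilon}Y$ is negligible for every fixed $\varepsilon>0$. For example, $n$ and $\log m$ are tame. Both classes are closed under sums, products and fixed positive powers, and a tame variable times a negligible one is negligible. By Markov's inequality, $Y$ lies in either class whenever some conditional expectation of $Y$ does.

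For positive semidefinite matrices, write $\hat M\simeq M$ if
$$\big\|(M+m^{-\beta}I)^{-1/2}(\hat M-M)(M+m^{-\beta}I)^{-1/2}\big\|$$
is negligible for every fixed $\beta\in(0,3)$. Given $\beta$, put $\lambda=m^{-\beta}$, and for a vector or matrix $Y$ let $|Y|_M=\|(M+\lambda I)^{-1/2}Y\|_F$.

*Proof of Theorem 5.1.* We must show that $K\simeq K_\infty$. The second statement then follows with $1/\beta=1/3+\varepsilon$. We may assume $m\ge n$.

**1. Entrywise products.** If $M,N\succeq0$ have bounded diagonals, then
$$(M+\lambda I)\odot(N+\lambda I)\preceq C(M\odot N+\lambda I).$$
Write $\hat M\odot\hat N-M\odot N=(\hat M-M)\odot\hat N+M\odot(\hat N-N)$. The Schur product theorem shows that $\simeq$ is preserved by entrywise products, and it is clearly preserved by sums. By (1), it suffices to prove $\hat G_l\simeq G_l$ and $\hat B_l\simeq B_l$ for all $l$. Since $uu^\top\preceq|u|_M^2(M+\lambda I)$, the same argument gives
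$$|u\odot w|_{M\odot N}\le C\,|u|_M|w|_N\qquad\text{for }u,w\in\mathbb R^n. \tag{4}$$

**2. The forward pass.** Beyond the first layer, the pre-activations no longer have equal variances, so Theorem 4.2 does not apply directly. The next lemma, proved in Section A.1, removes this difficulty.

**Lemma 5.1 (One layer).** *Let $\Sigma,\psi,M$ be as in Theorem 4.2, and let $\hat\Sigma\simeq\Sigma$. Given $\hat\Sigma$, let $z_1,\dots,z_m$ be i.i.d. $\mathcal N(0,\hat\Sigma)$. Then $\frac1m\sum_j\psi(z_j)\psi(z_j)^\top\simeq M$, and $\frac1m\max_j|\psi(z_j)|_M^2$ is negligible.*

Apply the lemma inductively to the columns $z_j$ of $Z_l$, with $\hat\Sigma=\nu^2\hat G_{l-1}$. This gives $\hat G_l\simeq G_l$ and
$$\hat D_l:=\frac1m\sum_j\phi'(z_j)\phi'(z_j)^\top\simeq D_l .$$
With $t_j=|\phi'(z_j)|_{D_l}^2$, it also shows that
$$\tfrac1m\max_jt_j\ \text{ is negligible},\qquad \tfrac1m\textstyle\sum_jt_j=\mathrm{tr}\big[(D_l+\lambda I)^{-1}\hat D_l\big]\ \text{ is tame}. \tag{5}$$

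**3. The backward pass.** For $1\le l<L$, choose $Q_l\in\mathbb R^{m\times n}$ as a function of $A_l$, with orthonormal columns whose span contains the rows of $A_l$. Using an independent copy $W'$ of $W^{(l+1)}$, set
$$\Gamma_{l+1}=W^{(l+1)}Q_l,\qquad \tilde W_{l+1}=W^{(l+1)}(I-Q_lQ_l^\top)+W'Q_lQ_l^\top .$$
Given the earlier layers, these two matrices are independent and have i.i.d. $\mathcal N(0,\nu^2)$ entries. Hence $W^{(1)}$, $\mathbf v$, all the $\Gamma_k$ and all the $\tilde W_k$ are independent. The forward pass is measurable with respect to $\mathcal F_L=\sigma(W^{(1)},\Gamma_2,\dots,\Gamma_L)$. For $l<L$, the matrix $\Delta_{l+1}$ is measurable with respect to $\mathcal F_l=\sigma(\mathcal F_L,\mathbf v,\tilde W_{l+2},\dots,\tilde W_L)$.

The chain rule gives $\Delta_l=\phi'(Z_l)\odot(U_l+V_l)$. Here $U_L=\mathbf 1\mathbf v^\top$, $V_L=0$, and for $l<L$,
$$U_l=\frac{\Delta_{l+1}\tilde W_{l+1}}{\sqrt m},\qquad V_l=\Big(\frac{\Delta_{l+1}\Gamma_{l+1}}{\sqrt m}-U_lQ_l\Big)Q_l^\top . \tag{6}$$
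Given $\mathcal F_l$, the columns of $U_l$ are i.i.d. $\mathcal N(0,\hat\Pi_l)$, where $\hat\Pi_L=\Pi_L$ and $\hat\Pi_l=\nu^2\hat B_{l+1}$ for $l<L$.

We prove by downward induction that $\hat\Pi_l\simeq\Pi_l$ and that $|V_l|_{\Pi_l}$ is tame. Both claims are trivial at $l=L$. Assume them at level $l$, so that $\omega=\mathrm{tr}[(\Pi_l+\lambda I)^{-1}\hat\Pi_l]$ is tame. Write the $j$th column of $\Delta_l$ as $d_j+e_j$, where $d_j$ comes from $U_l$ and $e_j$ from $V_l$.

Given $\mathcal F_l$, the $d_j$ are independent and centered, and $\frac1m\sum_jd_jd_j^\top$ has mean $\hat D_l\odot\hat\Pi_l\simeq B_l$. Conjugate its deviation from this mean by $(B_l+\lambda I)^{-1/2}$. By (4), the conditional expectation of the squared Frobenius norm of the result is at most $C\omega^2m^{-2}\sum_jt_j^2$. Also,
$$\frac1m\sum_j|e_j|_{B_l}^2\le C\,\frac{\max_jt_j}m\,|V_l|_{\Pi_l}^2 .$$
Both quantities are negligible by (5). Cauchy–Schwarz controls the cross terms, so $\hat B_l\simeq B_l$. For $l\ge2$, this gives $\hat\Pi_{l-1}\simeq\Pi_{l-1}$.

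It remains to bound $V_{l-1}$ for $l\ge2$. Let $\gamma_j$ be the rows of $\Gamma_l$, so that $\gamma_*=\max_j|\gamma_j|$ is tame. We have $\Delta_l\Gamma_l=\sum_j(d_j+e_j)\gamma_j^\top$, and (4) gives
$$\mathbb E\Big[\frac1m\Big|\sum_jd_j\gamma_j^\top\Big|_{B_l}^2\,\Big|\,\mathcal F_l\Big]\le C\omega\gamma_*^2\,\frac{\sum_jt_j}m,\qquad \frac1m\Big|\sum_je_j\gamma_j^\top\Big|_{B_l}^2\le C\gamma_*^2\,\frac{\sum_jt_j}m\,|V_l|_{\Pi_l}^2 .$$
Moreover, $|U_{l-1}Q_{l-1}|_{\Pi_{l-1}}^2$ has mean $n\,\mathrm{tr}[(\Pi_{l-1}+\lambda I)^{-1}\hat\Pi_{l-1}]$ given $\mathcal F_{l-1}$. All three bounds are tame. By (6), so is $|V_{l-1}|_{\Pi_{l-1}}$, and the induction is complete. □

## 6 THE EXPONENT 1/3 IS OPTIMAL

Let $d\ge2$ and $\mathbf x(\zeta)=\sqrt d\,(\cos\zeta,\sin\zeta,0,\dots,0)$. For odd $n$, take the inputs $\mathbf x_j=\mathbf x(2\pi j/n)$, $j=1,\dots,n$. Define
$$s_1=\nu,\qquad s_{l+1}^2=\nu^2s_l^2\,\mathbb E_{g\sim\mathcal N(0,1)}\phi'(\sigma_lg)^2,\qquad s=\max_{l\le L}s_l,\qquad H=\Big(\frac{b^2n^2}{2s^2}\Big)^{1/3}.$$

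**Theorem 6.1 (Collapse below width $\lambda_\infty^{-1/3}$).** *Under Assumption 1, suppose $\phi(0)=0$, and let $n\to\infty$ through odd integers. Then $\lambda_\infty=e^{-(3+o(1))H}$. If $0<\kappa<1/3$ is fixed and $n\le m\le\lambda_\infty^{-\kappa}$, then with probability tending to one,*
$$\lambda_{\min}(K)\le\lambda_\infty^{\,\kappa+2/\sqrt{27\kappa}-o(1)}.$$
*The exponent $\kappa+2/\sqrt{27\kappa}$ is strictly greater than $1$.*

**Remark 6.1 (Polynomial width does not suffice uniformly).** On these data $\lambda_1\ge e^{-O(n^{2/3})}$, by Lemma 6.1 below. Taking $\kappa$ small shows that $\lambda_{\min}(K)/\lambda_1\to0$ in probability whenever $n\le m\le\mathrm{poly}(n)$, at every depth and variance. So the constant in the width of Banerjee et al. (2023, Theorem 4.1) has to depend on $\lambda_1$.

If $s=s_1$, then $\lambda_1=\lambda_\infty^{1+o(1)}$, by Lemma 6.1 and (7). This holds for instance when $L=1$, or for tanh with $\nu\le1$. In these cases the limiting exponent of our Theorem 4.1 is optimal as well. □

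*Proof of Theorem 6.1.* We bound the limiting kernel from below, bound the finite kernel from above, and then compare the two.

**1. The limiting kernel.** The following lemma is proved in Section A.2.

**Lemma 6.1.** *For each $l\le L$, $\ \lambda_{\min}(G_l)\ge e^{-(3+o(1))H_l}$, where $H_l=(b^2n^2/(2s_l^2))^{1/3}$.*

By (1) and the Schur product theorem,
$$\lambda_\infty\ge c\max_{1\le l\le L}\lambda_{\min}(G_l)\ge e^{-(3+o(1))H}. \tag{7}$$

**2. The finite kernel.** We claim that for fixed $\gamma>0$ and $n\le m\le e^{\gamma H}$, with probability tending to one,
$$\lambda_{\min}(K)\le e^{-(\Psi(\gamma)-o(1))H},\qquad \Psi(\gamma)=\min_{0<u\le\gamma}\Big(u+\frac2{\sqrt u}\Big). \tag{8}$$

Let a dot denote differentiation in an independent standard Gaussian direction $(\dot W^{(1)},\dots,\dot W^{(L)},\dot{\mathbf v})$ of parameter space. Thus
$$\dot z^{(l)}=\frac{\dot W^{(l)}\alpha^{(l-1)}+W^{(l)}\dot\alpha^{(l-1)}}{\sqrt{m_{l-1}}},\qquad \dot\alpha^{(l)}=\phi'(z^{(l)})\odot\dot z^{(l)},\qquad \dot f=\frac{\dot{\mathbf v}^\top\alpha^{(L)}+\mathbf v^\top\dot\alpha^{(L)}}{\sqrt m}.$$
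We regard these as functions of $\zeta$, and write $\mathrm{av}(F)=\frac1n\sum_jF(2\pi j/n)$. Given $\theta$, the variable $\mathrm{av}(\dot f)$ is centered Gaussian with variance $\mathbf 1^\top K\mathbf 1/n^2\ge\lambda_{\min}(K)/n$. So with probability tending to one,
$$\lambda_{\min}(K)\le n^2\,\mathrm{av}(\dot f)^2. \tag{9}$$

Fix $0<b'<b$. The *network pruned at height* $y\in(0,1]$ is defined layer by layer on the strip $|\mathrm{Im}\,\zeta|\le y$. It follows the same recursions, with one change: if $|\mathrm{Im}\,z_j^{(l)}|>b'$ somewhere on the strip, we prune that neuron by setting $\alpha_j^{(l)}\equiv\dot\alpha_j^{(l)}\equiv0$. All resulting functions are analytic on the strip and real on the real axis. They change sign under $\zeta\mapsto\zeta+\pi$, because $\phi$ is odd. The next lemma is proved in Section A.3.

**Lemma 6.2.** *If $m\ge n$ and $y$ is a fixed multiple of $n^{-1/3}$, each neuron is pruned with probability at most $\exp\big(-(1-o(1))\,b'^2/(2s^2y^2)\big)$.*

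Fix a small $\varepsilon>0$, and take $b'$ with $(b'/b)^2>1-\varepsilon$. For $k\ge1$, let $F_k$ be the function $\dot f$ of the network pruned at height $y_k=H/(n\sqrt{k\varepsilon})$. Put $F_0=0$. For large $n$, the pruning probability at height $y_k$ is at most
$$p_k=e^{-(1-\varepsilon)k\varepsilon H}.$$
Let $k_0$ be the least integer with $(1-\varepsilon)k_0\varepsilon>\gamma$. Then $Lmp_{k_0}\to0$, so $\dot f=F_{k_0}$ with probability tending to one.

We next show that, uniformly on $|\mathrm{Im}\,\zeta|\le y_k$,
$$\mathbb E|F_k(\zeta)-F_{k-1}(\zeta)|^2\le Cp_{k-1}^{1-\varepsilon}\qquad(1\le k\le k_0,\ \ p_0=1). \tag{10}$$
Given the earlier layers, each $\dot z_j^{(l)}(\zeta)$ is Gaussian. Since $\phi$ and $\phi'$ are bounded on retained neurons, induction bounds each of its moments by a constant. This gives (10) for $k=1$.

For $k\ge2$, compare one neuron in the two networks, marking the second network with a star. Let $E$ be the event that either network prunes this neuron. Then
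$$|\alpha-\alpha_*|\le C|z-z_*|+C\mathbf 1_E,$$
$$|\dot\alpha-\dot\alpha_*|\le C|\dot z-\dot z_*|+C(|\dot z|+|\dot z_*|)\big(\min(1,|z-z_*|)+\mathbf 1_E\big).$$
In the first layer $z=z_*$ and $\dot z=\dot z_*$. In each later layer the weights are independent of their inputs. So $\mathbb E|z-z_*|^2$ equals $\nu^2\mathbb E|\alpha-\alpha_*|^2$ from the preceding layer, and $\mathbb E|\dot z-\dot z_*|^2$ equals $\mathbb E|\alpha-\alpha_*|^2+\nu^2\mathbb E|\dot\alpha-\dot\alpha_*|^2$ from the preceding layer.

The first inequality now gives $\mathbb E|\alpha-\alpha_*|^2\le Cp_{k-1}$ in every layer. The second, with Hölder's inequality and the moment bounds, gives $\mathbb E|\dot\alpha-\dot\alpha_*|^2\le Cp_{k-1}^{1-\varepsilon}$. The output layer is treated like $\dot z$, and (10) follows.

The function $F=F_k-F_{k-1}$ has mean zero on the circle, so $\mathrm{av}(F)=\sum_{j\ne0}\hat F(jn)$, where $\hat F$ denotes its Fourier coefficients. Shifting the contour gives
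$$|\hat F(j)|\le e^{-|j|y_k}\,\frac1{2\pi}\int_0^{2\pi}|F(t+iy_k)|\,dt .$$
Combining this with (10),
$$\mathbb E\,\mathrm{av}(F_k-F_{k-1})^2\le C\exp\Big(-H\Big[(1-\varepsilon)^2(k-1)\varepsilon+\frac2{\sqrt{k\varepsilon}}\Big]\Big).$$
As $\varepsilon\to0$, the minimum of the bracket over $1\le k\le k_0$ tends to $\Psi(\gamma)$. Sum over these finitely many $k$, and apply Markov's inequality and (9). This proves (8).

**3. Comparison.** We have $\Psi(\gamma)=\gamma+2/\sqrt\gamma>3$ for $\gamma<1$, and $\Psi(\gamma)=3$ for $\gamma\ge1$. At width $m=\lfloor e^{2H}\rfloor$, Theorem 5.1 with $\beta=2$ and the bound (8) hold together with positive probability. They give
$$\lambda_\infty\le2\lambda_{\min}(K)+m^{-2}\le e^{-(3-o(1))H}.$$
With (7), this proves the first statement. The second follows from (8) by letting $\gamma$ decrease to $3\kappa$. □

## 7 CONCLUSIONS

For tanh-like networks on inputs of equal norm, reproducing an eigenvalue $\lambda$ of the limiting NTK costs width $\lambda^{-1/3+o(1)}$ in the worst case, up to a polynomial in $n$. Depth and initialization variance can change the eigenvalue, but they do not change this exponent.

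The polynomial in $n$ is not optimized, and its degree in our bounds grows as the exponent approaches $1/3$. The best joint dependence on $n$ and $\lambda$ remains open. Our results concern fixed depth and initialization only, so keeping the same resolution during training may require more width.

## A TECHNICAL PROOFS

### A.1 Proof of Lemma 5.1

Fix $0<\beta<\beta'<3$, and put $\lambda=m^{-\beta}$ and $\lambda'=m^{-\beta'}$. Choose $r\in(1,\sqrt2]$ with $\beta\kappa_r<1$, and let $q=r^2$. The map $y(z)=(M+\lambda I)^{-1/2}\psi(z)$ is $C\lambda^{-1/2}$-Lipschitz and satisfies $|y|^2\le Cnm^3$.

For a possibly random covariance $\Sigma'$, let $\mathbb E_{\Sigma'}$ integrate over $z\sim\mathcal N(0,\Sigma')$ only. Call $\Sigma'$ *good* if both
$$\big\|\mathbb E_{\Sigma'}yy^\top-M(M+\lambda I)^{-1}\big\|\qquad\text{and}\qquad m^{1-q}\,\mathbb E_{\Sigma'}|y|^{2q}$$
are negligible. In that case $\mathbb E_{\Sigma'}|y|^2$ is tame. We show in three steps that $\hat\Sigma$ is good.

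*(i) $\Sigma$ is good.* The first quantity vanishes. Theorem 4.2 and $\mathbb E_\Sigma|y|^2\le n$ give $\mathbb E_\Sigma|y|^{2q}\le(n+1)R^{q-1}$. The ratio $R/m$ is negligible because $\beta\kappa_r<1$.

*(ii) $\Sigma'$ is good if and only if $\Sigma'+\lambda'I$ is good.* Couple the two laws by adding $\sqrt{\lambda'}g$, with $g\sim\mathcal N(0,I_n)$. This changes $y$ by at most $C\sqrt{\lambda'/\lambda}\,|g|$, whose $L^4$ norm is negligible. Apply Cauchy–Schwarz to the first quantity and the triangle inequality in $L^{2q}$ to the second.

*(iii) $\hat\Sigma+\lambda'I$ is good.* In the coordinates $w=(\Sigma+\lambda'I)^{-1/2}z$, the covariances $\Sigma+\lambda'I$ and $\hat\Sigma+\lambda'I$ become $I$ and $I+E$. Here $\eta=\|E\|$ is negligible, since $\hat\Sigma\simeq\Sigma$. We may therefore work on the event $\eta(n+\log m)\le1/2$.

On this event the logarithm of the ratio of the two densities is at most $\eta(n+|w|^2)$ in absolute value. Both laws put mass at most $m^{-10}$ outside the ball $|w|^2\le C(n+\log m)$. So the two expectations of any function with values in $[0,Cn^2m^6]$ agree up to a factor $e^{\pm C\eta(n+\log m)}$ and an additive error $Cn^2m^{-4}$. Apply this to $|y|^{2q}$ and to $\langle e,y\rangle^2$ for all unit vectors $e$. Since $\Sigma+\lambda'I$ is good by (i) and (ii), so is $\hat\Sigma+\lambda'I$.

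By (ii), $\hat\Sigma$ is good. Let $y_j=y(z_j)$. Symmetrization, Jensen's inequality and $q\le2$ give
$$\mathbb E\Big[\Big\|\frac1m\sum_jy_jy_j^\top-\mathbb E_{\hat\Sigma}yy^\top\Big\|_F^q\,\Big|\,\hat\Sigma\Big]\le\frac{2^q}{m^q}\,\mathbb E\Big[\Big(\sum_j|y_j|^4\Big)^{q/2}\,\Big|\,\hat\Sigma\Big]\le2^qm^{1-q}\,\mathbb E_{\hat\Sigma}|y|^{2q}.$$
The right side is negligible. It also bounds the conditional mean of $(\max_j|y_j|^2/m)^q$. Both claims follow. □

### A.2 Proof of Lemma 6.1

Let $\mu_k$, for odd $k$, be the coefficients in Lemma 4.2 with $\psi=\phi$ and $\sigma=\sigma_l$. Let $\varrho_l(t)$ be the limiting correlation of the layer-$l$ pre-activations at angular distance $t$. The corresponding entry of $G_l$ is $\sum_k\mu_k^2\varrho_l(t)^k$.

We claim that $\varrho_l$ is the characteristic function of a symmetric variable $J_l$ on the odd integers, with $\mathbb P(J_l=1)>0$ and variance $s_l^2/\sigma_l^2$. For $l=1$, take $J_1=\pm1$. The variable $J_{l+1}$ is a sum of $k$ independent copies of $J_l$, where $k$ is drawn with probability proportional to $\mu_k^2$. Its variance is as claimed because $\sum_k\mu_k^2=\sigma_{l+1}^2/\nu^2$ and $\sum_kk\mu_k^2=\sigma_l^2\,\mathbb E\phi'(\sigma_lg)^2$.

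Let $\mathsf S_k$ be the random walk with steps $J_l$. The matrix $G_l$ is circulant, and every residue modulo the odd number $n$ has an odd representative in $[-n,n]$. So for every odd $k$,
$$\lambda_{\min}(G_l)\ge\mu_k^2\min_{j\text{ odd},\ |j|\le n}\mathbb P(\mathsf S_k=j).$$
Fix a large $T$. Choose odd integers $N$ and $h$ with
$$N\sim2H_l/T^2,\qquad k=Nh\sim(\sigma_lH_l/b)^2 .$$
Inequality (2) at $\xi=\sqrt k/\sigma_l$ and Stirling's formula give $\mu_k^2\ge e^{-(2+o(1))H_l}$.

Divide the walk into $N$ blocks of $h$ steps, and let $w=\sqrt h\,s_l/\sigma_l$ be the standard deviation of one block. Then $h\to\infty$ and $n/N\sim Tw$. For each $1\le i<N$, require the walk to lie within $w$ of $ij/N$ after block $i$. Given the earlier requirements, the block's increment divided by $w$ must fall in an interval of length $2$ inside $[-T-3,T+3]$. By the central limit theorem, this has probability at least $\frac12e^{-(T+3)^2/2}$ for large $n$.

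The last block must have a specified odd increment $x$ with $|x|\le(T+2)w$. The steps have lattice span $2$, so the local limit theorem (Gnedenko and Kolmogorov, 1954) gives
$$\mathbb P(\mathsf S_h=x)=\frac{2}{w\sqrt{2\pi}}\big(e^{-x^2/(2w^2)}+o(1)\big),$$
uniformly over odd $x$. This factor is $e^{-o(H_l)}$. Multiplying the bounds gives, uniformly in $j$,
$$\mathbb P(\mathsf S_k=j)\ge e^{-(1+O(1/T)+o(1))H_l}.$$
Let $T\to\infty$. □

### A.3 Proof of Lemma 6.2

Only two input coordinates matter, so take $d=2$. Place $n^2$ equally spaced grid points on one period of the line $\mathrm{Im}\,\zeta=y$. Given the earlier layers, the functions $z_j^{(l)}$ are i.i.d. centered Gaussian. At a grid point, write $z_j^{(l)}=u+iyu'$, and let $\Omega_l$ be the conditional covariance of $(u,u')$. We prove the following statement by induction on $l$.

$(\ast_l)$ For each $\varepsilon>0$ there is $c>0$ such that, for large $n$ and except with probability $e^{-cn}$, we have $\|\Omega_l-\mathrm{diag}(\sigma_l^2,s_l^2)\|\le\varepsilon$ at every grid point.

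For $l=1$ it holds because $\Omega_1=\nu^2\,\mathrm{diag}(\cosh^2y,\ y^{-2}\sinh^2y)$.

*From $(\ast_l)$ to the pruning bound.* Except with probability $Ce^{-cm}$, all earlier weight matrices have norm at most $C\sqrt m$. The chain rule then gives $|\partial_\zeta\alpha^{(l-1)}|\le C\sqrt{m_{l-1}}$ on the strip. So $\int_0^{2\pi}|\partial_\zeta z_j^{(l)}(t+iy)|^2dt$ is conditionally a nonnegative Gaussian quadratic form with mean at most $C$. It exceeds $n$ with probability at most $2e^{-cn}$. If it does not, then $z_j^{(l)}$ varies by at most $\sqrt{2\pi/n}$ between neighboring grid points, by Cauchy–Schwarz.

By periodicity, reflection and the maximum principle, $|\mathrm{Im}\,z_j^{(l)}|$ attains its maximum over the strip on the line $\mathrm{Im}\,\zeta=y$. On the events just described for the earlier layers, the conditional pruning probability is therefore at most
$$2n^2\exp\Big(-\frac{(b'-\sqrt{2\pi/n})^2}{2(s_l^2+\varepsilon)y^2}\Big)+2e^{-cn}. \tag{11}$$
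Since $y^{-2}\asymp n^{2/3}$, $s_l\le s$ and $\varepsilon$ is arbitrary, this proves the lemma for layer $l$.

*From $(\ast_l)$ to $(\ast_{l+1})$.* We have
$$\Omega_{l+1}=\frac{\nu^2}m\sum_jw_jw_j^\top,\qquad w_j=\big(\mathrm{Re}\,\alpha_j^{(l)},\ y^{-1}\mathrm{Im}\,\alpha_j^{(l)}\big).$$
The $w_j$ are conditionally i.i.d. and satisfy $|w_j|\le C(1+|u'|)$. For a retained neuron, Taylor's formula gives
$$w_j=\big(\phi(u),\ \phi'(u)u'\big)+O\big(y(1+u'^2)\big),$$
and the pruning probability (11) tends to zero.

The second-moment matrix of $\nu(\phi(u),\phi'(u)u')$ is continuous in $\Omega_l$. At $\Omega_l=\mathrm{diag}(\sigma_l^2,s_l^2)$ it equals $\mathrm{diag}(\sigma_{l+1}^2,s_{l+1}^2)$. Applying $(\ast_l)$ with a small enough tolerance thus puts the conditional mean of $\Omega_{l+1}$ within $\varepsilon/2$ of its target. The entries of $w_jw_j^\top$ are uniformly subexponential, so Bernstein's inequality and a union bound over the grid give $(\ast_{l+1})$. □
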